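\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak m}

\title{Generic Second-Order Karush--Kuhn--Tucker Conditions without Constraint
Qualifications and the Sharp H\"older Exponent of the Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order Karush--Kuhn--Tucker conditions for problems with continuously
differentiable data were derived in [V.I. Ivanov, arXiv:1408.2614] under a
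second-order constraint qualification. That paper asks for second-order conditions
which are available whenever the first-order ones are.

We find how much smoothness makes this possible for almost every linear perturbation
of the objective. The constraints stay fixed and may be arbitrarily degenerate, and no
second derivatives are assumed to exist. Let the data have $\alpha$-H\"older gradients
on $\R^s$, $s\ge3$. If $\alpha\ge 1-1/s$, then at every local minimizer every Lagrange
multiplier gives the Lagrangian a positive upper second-order derivative in almost every
critical direction. For each smaller $\alpha$ this can fail for all perturbations. If
$\alpha>1-2/(3s-2)$, no direction is exceptional; this holds also in the plane, where the
exponent $1/2$ is sharp. For $s\ge4$ exceptional directions do occur above the exponent
$1-1/s$. The conditions are extended to vector problems.
\end{abstract}

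\section{Introduction}

Suppose that a local minimizer satisfies the Karush--Kuhn--Tucker (in short, KKT)
conditions. Must its Lagrangian have nonnegative curvature along the critical directions?
In general it need not. The origin minimizes $x_2-x_1^2$ subject to $-x_2\le0$,
$x_1^4-x_2^2\le0$, and the Abadie constraint qualification (in short, CQ) holds there.
Nevertheless, every Lagrangian has second derivative $-2$ in the critical direction $(1,0)$.

Second-order constraint qualifications (in short, SOCQ) serve to exclude such examples.
For twice differentiable data they were studied, among others, by Ben-Tal \cite{bt80} and
Kawasaki \cite{kaw88}. Ginchev and Ivanov \cite{gi08} showed that second derivatives along
rays yield a theory for C$^1$ data. Ivanov \cite{iv14} developed it for vector problems
under a SOCQ of Zangwill type. Further conditions were given by Feng and Li \cite{fl18}
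and, for Lipschitz data, by Xiao, Tuyen, Yao and Wen \cite{xtyw20}. The multiplier in such
results depends on the direction, which is unavoidable even under the
Mangasarian--Fromovitz CQ \cite{ani00}. Conditions valid for every multiplier are known
for C$^2$ data under rank or Abadie type assumptions \cite{aes10,abhs17,dr26}.

Another approach is to prove optimality conditions for almost all members of a family of
problems. Spingarn and Rockafellar \cite{sr79} did this for sufficiently smooth data, and
Drusvyatskiy, Ioffe and Lewis \cite{dil16} for semi-algebraic data. Their results on
multipliers perturb the constraints as well, which restores a CQ, and rest on Sard type
theorems for the optimality system. No such theorem is available when the gradients are
only H\"older continuous, since then a gradient may map a null set onto the whole space.

Ivanov \cite{iv14} posed the question of finding second-order conditions that generalize
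all first-order KKT conditions, and stressed that the data should not be required to be
twice differentiable or C$^{1,1}$. By the example above, the usual second-order condition
cannot do this for every problem. We determine when it does so for almost every problem
of the family

\bigskip\noindent
Minimize $\quad f(x)-v\cdot x\quad$ subject to $\quad g_i(x)\le0,\; i=1,\dots,m,$
\hfill ${\rm (P}_v)$
\bigskip

\noindent
where $v\in\R^s$ and the functions are defined on an open set $X\subset\R^s$, $s\ge2$.
We also treat the vector problem

\bigskip\noindent
Minimize $\quad (f_1(x)-v\cdot x,\dots,f_n(x)-v\cdot x)\quad$ subject to the same
constraints. \hfill ${\rm (VP}_v)$
\bigskip

Let the gradients of the data be locally $\alpha$-H\"older. The results for ${\rm (P}_v)$
are the following.
\begin{enumerate}
\item If $\alpha\ge1-1/s$ and $\alpha>1/2$, then for almost every $v$ every multiplier at
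every local minimizer satisfies the strict second-order condition in almost every critical
direction (Theorem \ref{main}).
\item If $\alpha>1-2/(3s-2)$, this holds in every nonzero critical direction
(Theorem \ref{main}).
\item If $\alpha<1-1/s$, the second-order condition can fail for every $v$, every
multiplier and almost every direction (Theorem \ref{sharp}).
\item If $s\ge4$, it can fail in some direction for a set of $v$ of positive measure even
when $\alpha$ is somewhat larger than $1-1/s$ and the Abadie CQ holds
(Theorem \ref{except}).
\end{enumerate}
So for $s\ge3$ the first statement is true exactly when $\alpha\ge1-1/s$. The best exponent
in the second statement is $1/2$ for $s=2$. For $s\ge3$ we obtain only bounds for it.

The positive results come from covering estimates in the variables of Minty \cite{min62},
taken with a parameter that depends on the scale. The fourth result uses the digit sets of
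Behrend \cite{beh46} to construct many points, each on a line that misses the others.
Finite configurations of this kind are the subject of the minimal distance problem
\cite{cpz25}, and arithmetic constructions of them appear in \cite{hpvz26,poh26}.

\bigskip
The rest of this section fixes the notation. We write C$^{1,\alpha}$ for the class of
functions with locally $\alpha$-H\"older gradient, $\vol$ for Lebesgue outer measure, and
$A\lesssim B$ when $A$ is at most a constant multiple of $B$. The feasible set is $S$, and
$I(x)=\{i\mid g_i(x)=0\}$. The next definitions are given for ${\rm (VP}_v)$; the scalar
problem is the case $n=1$, $\lambda_1=1$.

\begin{definition}
A point $\bar x\in S$ is a weak local Pareto minimizer iff no feasible point in some
neighbourhood of $\bar x$ makes all objectives strictly smaller. A direction $d$ is
critical at $\bar x$ iff $(\nabla f_j(\bar x)-v)\cdot d\le0$ for all $j$ and
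$\nabla g_i(\bar x)\cdot d\le0$ for all $i\in I(\bar x)$.
\end{definition}

The critical directions form a polyhedral cone. The words ``almost every critical
direction'' refer to Lebesgue measure on its linear hull.

\begin{definition}
A multiplier at $\bar x\in S$ is a pair $(\lambda,\mu)$ of nonnegative vectors such that
$\sum_j\lambda_j=1$, $\mu_ig_i(\bar x)=0$ for all $i$, and $\nabla L(\bar x)=0$, where
\[
L(x)=\sum_{j=1}^n\lambda_jf_j(x)-v\cdot x+\sum_{i=1}^m\mu_ig_i(x).
\]
A feasible point that has a multiplier is a KKT point.
\end{definition}

\begin{definition}
The upper second-order directional derivative of a differentiable function $L$ is
\[
L''_+(x,d)=\limsup_{t\to+0}\,2t^{-2}[L(x+td)-L(x)-t\nabla L(x)\cdot d]\in[-\infty,+\infty].
\]
When the limit exists, it is denoted by $L''(x,d)$.
\end{definition}

A finite $L''(x,d)$ is the derivative used in \cite{gi08,iv14}. The Abadie CQ holds at $x$
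iff the Bouligand tangent cone $T(S,x)$ equals the linearizing cone
$\{d\mid\nabla g_i(x)\cdot d\le0,\ i\in I(x)\}$. The Guignard CQ requires this of the
closed convex hull of $T(S,x)$.

\section{Estimates of Sard type for H\"older continuous gradients}
\label{sard}

Throughout this section $0<\alpha<1$, the numbers $c,C,\delta>0$ are fixed, and
$K\subset\R^k$ is a compact set of diameter at most $\delta/2$. The function $F:K\to\R$ is
continuous, the map $p:K\to\R^k$ is $\alpha$-H\"older, and
\[
B(a,b):=F(b)-F(a)-p(a)\cdot(b-a)\ge0\quad\text{for all } a,b\in K.
\]
Adding $B(a,b)$ and $B(b,a)$, we see that $p$ is monotone. For any three points of $K$,
\begin{equation}\label{three}
(p(a')-p(a))\cdot(b-a')=B(a,b)-B(a,a')-B(a',b)\le B(a,b).
\end{equation}

\begin{definition}
A unit vector $h$ is an exit direction at $a\in K$ iff for all $b\in K$ and
$t\in[0,\delta]$
\begin{equation}\label{exit}
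c\,[B(a,b)+t^2]\le(p(b)-p(a))\cdot z+C|z|^{1+\alpha},\qquad z=b-a-th.
\end{equation}
The compact set of points at which $h$ is an exit direction is denoted by $K_h$.
\end{definition}

In Section \ref{kkt}, the set $K$ will consist of minimizers and $p(K)$ of the
corresponding perturbations. A direction that violates the second-order condition will be
an exit direction.

The first term on the right of (\ref{exit}) may be much larger than the second. The
following change of variables gives it a favourable sign. For $0<\rho\le1$ put
\[
y_\rho(a)=a+\rho^{1-\alpha}p(a).
\]

\begin{lemma}\label{minty}
Let $a\in K_h$, $b\in K$, $t\in[0,\delta]$ and $|y_\rho(b)-y_\rho(a)-th|\le2\rho$. Then
\[
|b-a-th|\lesssim\rho,\qquad|p(b)-p(a)|\lesssim\rho^\alpha,\qquad
B(a,b)+t^2\lesssim\rho^{1+\alpha},
\]
with constants depending only on $c$, $C$ and $\alpha$.
\end{lemma}
\begin{proof}
Let $e=y_\rho(b)-y_\rho(a)-th$, let $z$ be as in (\ref{exit}), and write $|z|=\zeta\rho$.
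Then $p(b)-p(a)=\rho^{\alpha-1}(e-z)$, and (\ref{exit}) gives
\[
0\le c\,[B(a,b)+t^2]\le\rho^{1+\alpha}(2\zeta-\zeta^2+C\zeta^{1+\alpha}).
\]
Since $\alpha<1$, the number $\zeta$ is bounded. All three estimates follow.
\end{proof}

We write $\pi_h$ for the orthogonal projection onto $h^\perp$ and $\mathcal H^{k-1}$ for
Hausdorff measure. The endpoint case of the next proposition uses three known facts.
\begin{itemize}
\item[(F1)] If a map on a subset of a Euclidean space is monotone, then almost every point
of the space has at most one preimage. (Apply \cite[Theorem 12.66]{rw98} to a maximal
monotone extension of the inverse.)
\item[(F2)] If $\mm$ is a finite Borel measure on $\R^k$, then the set of points $a$ with
\[
\limsup_{r\to+0}\,r^{1-k}\,\mm\{b\mid|b-a|\le r\}>0
\]
has $\sigma$-finite $\mathcal H^{k-1}$ measure \cite[Theorem 6.9]{mat95}.
\item[(F3)] A Borel set of $\sigma$-finite $\mathcal H^{k-1}$ measure is covered by an
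$\mathcal H^{k-1}$-null set, countably many C$^1$ hypersurfaces, and a Borel set $Y_0$ such
that $\mathcal H^{k-1}(\pi_hY_0)=0$ for almost every $h$. This is the
Besicovitch--Federer theorem \cite[Chapters 15 and 18]{mat95}.
\end{itemize}

\begin{proposition}\label{fixed}
If $k(1-\alpha)<1$, then $\vol p(K_h)=0$ for every unit vector $h$. If $k(1-\alpha)=1$,
then this holds for almost every unit vector $h$.
\end{proposition}
\begin{proof}
Let $K'\subset K_h$ be compact. Tile $h^\perp$ by closed cubes of diameter $\rho$. A
\emph{bin} is the set of all $a\in K'$ for which $\pi_hy_\rho(a)$ lies in a given cube; for
$k=1$ there is a single bin. The number of nonempty bins is $O(\rho^{1-k})$.

Order two points $a,b$ of a bin so that $t=(y_\rho(b)-y_\rho(a))\cdot h\ge0$. For small
$\rho$ we have $t\le\delta$, and Lemma \ref{minty} applies. Hence the image of a bin under
$p$ has diameter $O(\rho^\alpha)$. Taking $K'=K_h$, we get
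$\vol p(K_h)\lesssim\rho^{1-k+k\alpha}$. This proves the first claim.

Now let $k\alpha=k-1$, so that $k\ge2$. By (F1), the formula $\mm(Y)=\vol p(Y\cap K)$
defines a finite Borel measure. It vanishes on $\mathcal H^{k-1}$-null sets, because $p$ is
$\alpha$-H\"older. Let $Y$ be the set described in (F2). We prove three claims.

1) \emph{$\mm(K_h\setminus Y)=0$ for every $h$.} Otherwise Egorov's theorem gives a compact
$K'\subset K_h$ with $\mm(K')>0$ such that the balls of radius $r$ centred in $K'$ have
measure $o(r^{k-1})$ uniformly. Fix $M>1$. In a nonempty bin choose $b$ maximizing
$y_\rho(b)\cdot h$, and put $t_a=(y_\rho(b)-y_\rho(a))\cdot h$. By Lemma \ref{minty}, all
points $a$ of the bin satisfy
\[
b-a=t_ah+O(\rho),\qquad B(a,b)\lesssim\rho^{1+\alpha}.
\]
The points with $t_a\le M\rho$ lie within $O(M\rho)$ of $b$, so they have measure
$o(\rho^{k-1})$. For any two of the other points, (\ref{three}) gives
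$t_{a'}(p(a')-p(a))\cdot h\lesssim\rho^{1+\alpha}$. Their image therefore has width
$O(\rho^\alpha/M)$ in the direction $h$, and volume $O(\rho^{k-1}/M)$. Sum over the bins and
let $\rho\to0$. We obtain $\mm(K')\lesssim1/M$ for every $M$, a contradiction.

2) \emph{If $K'\subset K_h$ is compact and $\mathcal H^{k-1}(\pi_hK')=0$, then
$\mm(K')=0$.} The set $\pi_hy_\rho(K')$ lies within $O(\rho^{1-\alpha})$ of the compact null
set $\pi_hK'$. Thus only $o(\rho^{1-k})$ bins are nonempty, and each has measure
$O(\rho^{k-1})$.

3) \emph{If a compact set $K'\subset K$ lies in a C$^1$ hypersurface, then $\mm(K')=0$.} The
set $K'$ is covered by $O(r^{1-k})$ balls of radius $r$ centred in $K'$. So if $\mm(K')>0$,
there are $a_j\in K'$ and $r_j\to0$ such that the sets
\[
G_j=\left\{\left(\frac{a-a_j}{r_j},\frac{p(a)-p(a_j)}{r_j^\alpha}\right)
\;\Big|\;a\in K',\ |a-a_j|\le r_j\right\}
\]
have projections onto the second factor with volumes bounded away from zero. A subsequence
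converges in the Hausdorff metric. The limit is the graph of a monotone $\alpha$-H\"older
map $p_\infty$, defined on a compact subset of a hyperplane $H$ through the origin. Volume
is upper semicontinuous under Hausdorff convergence, so the range of $p_\infty$ has positive
volume. On the other hand, the orthogonal projection of $p_\infty$ onto $H$ is a monotone
map in $H$. By (F1), almost every line orthogonal to $H$ meets the range of $p_\infty$ at
most once. This contradicts Fubini's theorem.

Apply (F3) to $Y$ and take $h$ with $\mathcal H^{k-1}(\pi_hY_0)=0$. The three claims and the
inner regularity of $\mm$ give $\mm(K_h)=0$.
\end{proof}

When the exit direction varies with the point, the directions have to be sorted as well.
Long bins require many classes of directions. This is partly compensated by (\ref{three}),
which makes the images of long bins thin.

\begin{proposition}\label{moving}
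Let $(3k-2)(1-\alpha)<2$, and suppose that every $a\in K$ has an exit direction $h(a)$.
Then $\vol p(K)=0$.
\end{proposition}
\begin{proof}
For $k=1$ there are only two unit vectors, and Proposition \ref{fixed} applies. Let
$k\ge2$. Put $\gamma=1-(3k-2)(1-\alpha)/2>0$ and fix $0<\eps<\gamma/(3k+2)$. Let
$\rho_0=1/2$, $\rho_j=\rho_{j-1}^{1+\eps}$, and write $y_j$ for $y_{\rho_j}$.

1) \emph{Sorting the points.} Let $T_j(a)$ be the supremum of $\rho_j$ and of all
$t\in[0,\delta]$ for which some $b\in K$ satisfies
\begin{equation}\label{hit}
|y_j(b)-y_j(a)-th(a)|\le2\rho_j.
\end{equation}
Lemma \ref{minty} gives $\rho_j\le T_j(a)\lesssim\rho_j^{(1+\alpha)/2}$. Hence
$\liminf_j\log T_j(a)/\log\rho_j$ lies in $[(1+\alpha)/2,1]$. It follows that $K$ is a
countable union of sets $K'$, each having numbers $\beta\in[(1+\alpha)/2,1]$ and $j_0$ such
that for all $a\in K'$
\begin{equation}\label{sort}
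T_j(a)\le\rho_j^{\beta-\eps}\ \text{ for all } j\ge j_0,\qquad
T_j(a)>\rho_j^{\beta+\eps}\ \text{ for infinitely many } j.
\end{equation}
It suffices to prove that $\vol p(K')=0$. We may take $j_0$ as large as we wish. Put
\[
\tau_j=\rho_j^{\beta-\eps},\qquad\theta_j=\rho_j^{1-\beta+3\eps}.
\]
Both sequences decrease. Since $\tau_{j-1}\le\rho_j^{\beta-2\eps}$, we have
$\tau_{j-1}\theta_j\le\rho_j^{1+\eps}$.

2) \emph{Building the cells.} For $j\ge j_0$ we construct a finite partition $\mathcal P_j$
of $K'$ with the following property. Any two points $a,b$ of one cell satisfy
$|h(a)-h(b)|\le\theta_j$ and, after a possible interchange, they satisfy (\ref{hit}) for some
$t\in[0,\tau_j]$. By Lemma \ref{minty}, this property implies
\begin{equation}\label{cell}
|p(b)-p(a)|\lesssim\rho_j^\alpha,\qquad|b-a|\lesssim\tau_j,\qquad
|\pi_e(b-a)|\lesssim\rho_j,
\end{equation}
where $e$ is the value of $h$ at any point of the cell. The constants do not depend on $j$.

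For $j=j_0$, take cells on which $h$ and $y_j$ vary sufficiently little, and use $t=0$.
Suppose that $\mathcal P_{j-1}$ has been constructed. Split each of its cells into
$O((\theta_{j-1}/\theta_j)^{k-1})$ parts on which $h$ varies by at most $\theta_j$. Fix a
part and a value $e$ of $h$ on it. By (\ref{cell}) for $j-1$, its points satisfy
\[
|y_j(b)-y_j(a)|\lesssim\tau_{j-1},\qquad|\pi_e(y_j(b)-y_j(a))|\lesssim\rho_{j-1}.
\]
Split the part into $O((\rho_{j-1}/\rho_j)^{k-1})$ sets on which $\pi_ey_j$ varies by at most
$\rho_j$. These are the new cells.

Order two points of a new cell so that $t=(y_j(b)-y_j(a))\cdot e\ge0$. Then
$t\lesssim\tau_{j-1}$. As $j_0$ is large, $t\le\delta$ and $t\theta_j\le\rho_j$. Thus
(\ref{hit}) holds, and (\ref{sort}) gives $t\le T_j(a)\le\tau_j$. The construction is
complete. For some constant $C_1$,
\begin{equation}\label{count}
\#\mathcal P_j\lesssim C_1^{\,j}(\theta_j\rho_j)^{1-k}
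\lesssim\rho_j^{-(k-1)(2-\beta+3\eps)-\eps}.
\end{equation}

3) \emph{Estimating the images.} Fix $j\ge j_0$. Write $\rho=\rho_j$ and
$l=\rho^{\beta+\eps}$, and let $E_j=\{a\in K'\mid T_j(a)>l\}$. Take a cell of $\mathcal P_j$
and a value $e$ of $h$ on it. Split its intersection with $E_j$ into $O(\rho^{-2\eps})$ pieces
on which $a\cdot e$ varies by at most $l/2$. We claim that two points $a,a'$ of one piece
satisfy
\begin{equation}\label{thin}
|(p(a')-p(a))\cdot e|\lesssim\rho^{1+\alpha}/l.
\end{equation}
If $l<\rho$, this follows from (\ref{cell}). Otherwise there are $b\in K$ and
$t\in(l,\tau_j]$ satisfying (\ref{hit}). By Lemma \ref{minty},
$B(a,b)\lesssim\rho^{1+\alpha}$ and $b-a=te+O(\rho)$. By (\ref{cell}), $b-a'=t'e+O(\rho)$
with $t'\ge l/2$. Now (\ref{three}) and (\ref{cell}) give
$t'(p(a')-p(a))\cdot e\lesssim\rho^{1+\alpha}$. Interchanging $a$ and $a'$, we obtain
(\ref{thin}).

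So the image of a piece has volume $O(\rho^{(k-1)\alpha}\rho^{1+\alpha}/l)$. Together with
(\ref{count}) and $1-\beta\le(1-\alpha)/2$, this yields
\[
\vol p(E_j)\lesssim\rho_j^{\,k\alpha-(k-1)-(k-2)(1-\beta)-(3k+1)\eps}
\le\rho_j^{\gamma-(3k+1)\eps}\le\rho_j^{\eps}.
\]
These numbers are summable. By (\ref{sort}), each point of $K'$ belongs to infinitely many
$E_j$. Therefore $\vol p(K')=0$.
\end{proof}

\section{Second-order KKT necessary conditions for almost all perturbations}
\label{kkt}

We begin with a well-known consequence of Alexandrov's theorem, which states that a finite
convex function has a second-order Taylor expansion almost everywhere
\cite[Theorem 13.51]{rw98}. Write $f_v(x)=f(x)-v\cdot x$.

\begin{lemma}\label{growth}
Let $f$ and all $g_i$ be continuous. For almost every $v$, each local minimizer $\bar x$ of
${\rm (P}_v)$ has a number $\sigma_0>0$ such that
$f_v(x)\ge f_v(\bar x)+\sigma_0|x-\bar x|^2$ for all $x\in S$ near $\bar x$.
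\end{lemma}
\begin{proof}
For each closed ball $D\subset X$ that has rational centre and radius and meets $S$, consider
the convex function $w_D(v)=-\min_{S\cap D}f_v$. Take $v$ at which all these functions have
second-order expansions. A local minimizer $\bar x$ minimizes $f_v$ on $S\cap D$ for some such
ball with $\bar x$ in its interior. Then $\nabla w_D(v)=\bar x$. For some $M>0$, all small
$\xi$ and all $x\in S\cap D$,
\[
\xi\cdot x-f_v(x)\le w_D(v+\xi)\le-f_v(\bar x)+\xi\cdot\bar x+M|\xi|^2.
\]
Choose $\xi=(x-\bar x)/(2M)$.
\end{proof}

\begin{theorem}[Conditions for the scalar problem]\label{main}
Let $1/2<\alpha<1$ and let $f,g_1,\dots,g_m$ be of class {\rm C}$^{1,\alpha}$. Then almost
every $v\in\R^s$ has the following property. Let $\bar x$ be any local minimizer of
${\rm (P}_v)$ which is a KKT point, and let $k$ be the dimension of its critical cone. There is
$\sigma>0$ such that the statement
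\begin{equation}\label{so}
L''_+(\bar x,d)\ge\sigma|d|^2\quad\text{for every multiplier at }\bar x
\end{equation}
holds
\begin{itemize}
\item[{\rm (a)}] for almost every critical direction $d$, if $k(1-\alpha)\le1$;
\item[{\rm (b)}] for every critical direction $d$, if $(3k-2)(1-\alpha)<2$.
\end{itemize}
\end{theorem}
\begin{proof}
We define countably many compact sets, show that they determine a null set of vectors $v$, and
check that they contain all violations of (\ref{so}).

1) \emph{The compact sets.} Let $J_0\subset\{1,\dots,m\}$ and $k=s-\#J_0\ge1$. Consider the
points of $X$ where the functions $g_i$, $i\in J_0$, vanish and have linearly independent
gradients. By the implicit function theorem they form a manifold, which is covered by countably
many charts of class C$^{1,\alpha}$. After a permutation of the coordinates, each chart has the
form $\Phi(u)=(u,\varphi(u))$, where $u$ runs over an open set $U\subset\R^k$. For
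$J_0=\emptyset$ take the identity. Split $v=(p,\nu)\in\R^k\times\R^{s-k}$ in the same way, and
put
\[
F_\nu(u)=f(\Phi(u))-\nu\cdot\varphi(u),\qquad\gamma_i(u)=g_i(\Phi(u)).
\]

Choose a chart, an index set $J\supset J_0$, and positive rational numbers $\sigma_1<\sigma_2$,
$\delta$, $M$. Choose also a closed ball $D\subset\R^k$ with rational centre and diameter
$\delta/2$, whose closed $\delta$-neighbourhood lies in $U$. Let $\Gamma$ be the set of tuples
$(a,p,\nu,\mu,h)$ with $a\in D$, $\mu\in\R^J$, $|\nu|,|\mu|\le M$, $h\in\R^k$, $|h|=1$ and
\begin{gather}
\Phi(a)\in S,\quad p=\nabla F_\nu(a),\quad
\gamma_i(a)=0,\ \nabla\gamma_i(a)=0\quad(i\in J),\label{g1}\\
F_\nu(b)-F_\nu(a)-p\cdot(b-a)\ge\sigma_2|b-a|^2\quad(b\in D,\ \Phi(b)\in S),\label{g2}\\
\Big(F_\nu+\sum_{i\in J}\mu_i\gamma_i\Big)(a+th)\le F_\nu(a)+t\,p\cdot h+\sigma_1t^2
\quad(0\le t\le\delta).\label{g3}
\end{gather}
Each $\Gamma$ is compact, and there are countably many of them.

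2) \emph{The null set.} Fix $\Gamma$ and $\nu$. Let $K$ be the compact set of points $a$ that
occur in $\Gamma$ together with this $\nu$. Take $F=F_\nu$ and $p(a)=\nabla F_\nu(a)$. By
(\ref{g2}), we are in the setting of Section \ref{sard}, and $B(a,b)\ge\sigma_2|b-a|^2$ on $K$.

We show that $h$ is an exit direction at $a$ whenever $(a,p,\nu,\mu,h)\in\Gamma$, with constants
depending only on $\Gamma$. Let $b\in K$ and $z=b-a-th$. By (\ref{g1}) at the point $b$, the
function on the left of (\ref{g3}) has value $F(b)$ and gradient $p(b)$ at $b$. Hence its value
at $a+th=b-z$ is at least $F(b)-p(b)\cdot z-C_1|z|^{1+\alpha}$. Comparing with (\ref{g3}), we get
\[
B(a,b)-\sigma_1t^2\le(p(b)-p(a))\cdot z+C_1|z|^{1+\alpha}.
\]
Choose $c>0$ with $(\sigma_1+c)(1+c)\le(1-c)\sigma_2$. Since
$t^2\le(1+c)|b-a|^2+(1+1/c)|z|^2$, we have
\[
(\sigma_1+c)t^2\le(1-c)B(a,b)+C_2|z|^2.
\]
The vector $z$ is bounded, so the sum of the last two inequalities gives (\ref{exit}).

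Let $W$ be the compact set of pairs $(v,h)$ that occur in $\Gamma$. If $k(1-\alpha)\le1$, then
Proposition \ref{fixed} and Fubini's theorem show that $W$ is null in the product of $\R^s$ and
the unit sphere of $\R^k$. So for almost every $v$ the section $W_v=\{h\mid(v,h)\in W\}$ is null
in the sphere. If $(3k-2)(1-\alpha)<2$, then Proposition \ref{moving} and Fubini's theorem show
that $W_v$ is empty for almost every $v$. Remove the exceptional vectors $v$ of all the sets
$\Gamma$, and those of Lemma \ref{growth}.

3) \emph{Verification of} (\ref{so}). Let $v$ be a remaining vector and let $\bar x$ be as in the
statement. The case $k=0$ is trivial, so let $k\ge1$. Let $J$ be the set of $i\in I(\bar x)$ such
that $\nabla g_i(\bar x)\cdot d=0$ for all critical $d$. For a multiplier $\mu$ and a critical $d$,
\[
0\ge\nabla f_v(\bar x)\cdot d=-\sum_i\mu_i\nabla g_i(\bar x)\cdot d\ge0.
\]
Thus every multiplier is supported in $J$. The critical cone is therefore described by the
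equalities $\nabla g_i(\bar x)\cdot d=0$, $i\in J$, and the inequalities with
$i\in I(\bar x)\setminus J$. Some critical direction makes all these inequalities strict. Hence the
linear hull of the cone is given by the equalities alone.

Choose $J_0\subset J$ indexing a basis of the span of $\nabla g_i(\bar x)$, $i\in J$, and a
corresponding chart with $\bar x=\Phi(a)$. Then $\Phi'(a)$ maps $\R^k$ isomorphically onto the
linear hull of the critical cone. It follows that $\nabla\gamma_i(a)=0$ for $i\in J$. For each
multiplier,
\[
L(\Phi(u))=F_\nu(u)-p\cdot u+\sum_{i\in J}\mu_i\gamma_i(u),
\]
and $\nabla L(\bar x)=0$ gives (\ref{g1}). Fix rational numbers $0<\sigma_1<\sigma_2<\sigma_0$,
where $\sigma_0$ comes from Lemma \ref{growth}. Since $|\Phi(b)-\Phi(a)|\ge|b-a|$, condition
(\ref{g2}) holds for all small balls $D$ containing $a$.

Let $|h|=1$ and $d=\Phi'(a)h$. Suppose that $L''_+(\bar x,d)<2\sigma_1$ for some multiplier. We have
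$\Phi(a+th)=\bar x+td+O(t^{1+\alpha})$, and $|\nabla L|=O(t^\alpha)$ within distance $O(t)$ of
$\bar x$. Because $\alpha>1/2$,
\[
L(\Phi(a+th))-L(\bar x+td)=O(t^{1+2\alpha})=o(t^2).
\]
So (\ref{g3}) holds for small $\delta$, and $h\in W_v$ for one of the sets $\Gamma$. Such vectors
$h$ form a null set in case (a), and there are none in case (b). By homogeneity, (\ref{so}) follows
with $\sigma=2\sigma_1/\|\Phi'(a)\|^2$.
\end{proof}

Since $k\le s$, the first two statements of the Introduction follow. In particular, we obtain a
generic form of \cite[Corollary 1]{iv14} with no SOCQ, with strict inequality, and with multipliers
that do not depend on the direction.

\begin{corollary}[Conditions under the Guignard CQ]
Let the data be of class {\rm C}$^{1,\alpha}$ with $1-2/(3s-2)<\alpha<1$. For almost every $v$, every
local minimizer $\bar x$ of ${\rm (P}_v)$ that satisfies the Guignard CQ has a multiplier. Every
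multiplier satisfies
\[
f''(\bar x,d)+\sum_{\mu_i>0}\mu_ig_i''(\bar x,d)>0
\]
in each nonzero critical direction $d$ in which these derivatives exist and are finite.
\end{corollary}
\begin{proof}
Under the Guignard CQ a local minimizer is a KKT point \cite{gui69}. The left-hand side equals
$L''_+(\bar x,d)$, and Theorem \ref{main}(b) applies.
\end{proof}

For the vector problem we use the scalarization of Pascoletti and Serafini \cite{ps84}. Given a
reference point $r\in\R^n$, put
\[
X_r=\{x\in X\mid f_1(x)-r_1=\dots=f_n(x)-r_n\}.
\]
These sets cover $X$ and do not depend on $v$. For $n=1$ we have $X_r=X$.

\begin{corollary}[Conditions for the vector problem]\label{vector}
Let $1/2<\alpha<1$, let all $f_j$ and $g_i$ be of class {\rm C}$^{1,\alpha}$, and let $r\in\R^n$. For
almost every $v$, conclusions {\rm (a)} and {\rm (b)} of Theorem \ref{main} hold at every weak local
Pareto minimizer $\bar x\in X_r$ of ${\rm (VP}_v)$ which is a KKT point.
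\end{corollary}
\begin{proof}
Apply Theorem \ref{main} in the variables $(x,\tau)\in X\times\R$, with zero objective and the
constraints $f_j(x)-r_j-\tau\le0$, $g_i(x)\le0$. The perturbations for which its conclusion fails
form a null set that is invariant under positive scaling. Hence the conclusion holds for the
perturbation $(v,-1)$, that is, for the objective $\tau-v\cdot x$, for almost every $v$.

Let $\bar\tau$ be the common value of $f_j(\bar x)-r_j$. If $(x,\tau)$ is feasible and $x$ is near
$\bar x$, then $f_j(x)-v\cdot x\ge f_j(\bar x)-v\cdot\bar x$ for some $j$. Therefore
$\tau-v\cdot x\ge\bar\tau-v\cdot\bar x$, and $(\bar x,\bar\tau)$ is a local minimizer. The two problems
have the same multipliers, and their Lagrangians differ by a constant.

A direction $(d,d_0)$ is critical for the scalar problem iff $\nabla f_j(\bar x)\cdot d\le d_0\le v\cdot d$
for all $j$ and $\nabla g_i(\bar x)\cdot d\le0$ for $i\in I(\bar x)$. The KKT equation then forces
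$d_0=v\cdot d$. So $d\mapsto(d,v\cdot d)$ is a linear bijection between the two critical cones, and the
claim follows.
\end{proof}

The exceptional set has to depend on $r$, even for polynomial data.

\begin{example}
Let $s=3$, $g_1=-x_3$, $g_2=x_2^4-x_3^2$, and
\[
f_{1,2}=\pm(x_1+x_2)+2x_3+\tfrac12x_1^2-x_2^2.
\]
Then $S=\{x\mid x_3\ge x_2^2\}$. For $|v|<1$, the point $\bar x=(v_1-v_2,0,0)$ is a KKT point, and all
its multipliers have $\lambda_1-\lambda_2=v_2$. It minimizes the corresponding weighted sum of the
objectives on $S$, so it is a weak Pareto minimizer. The direction $d=(1,-1,0)$ is critical, and
$L''(\bar x,d)=-1$ for every multiplier.
\end{example}

\section{Sharpness of the H\"older exponent}

Both counterexamples have the same form. Let $K\subset\R^s$ be closed, and let $g\ge0$ be a C$^\infty$
function with zero set $K$. The single constraint $g\le0$ gives $S=K$. Since $\nabla g=0$ on $K$, the
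linearizing cone is $\R^s$.

Let $D_K$ be a regularized distance \cite[Chapter VI, Theorem 2]{st70}. It is comparable to
$\dist(\cdot,K)$ and smooth off $K$, and its derivatives of order $j$ are $O(\dist(\cdot,K)^{1-j})$.
Hence $D_K^{1+\alpha}$ is of class C$^{1,\alpha}$ and vanishes on $K$ together with its gradient. Given
$f_0$ of class C$^{1,\alpha'}$, where $\alpha<\alpha'<1$, put
\[
f=f_0-D_K^{1+\alpha}.
\]
If $x\in K$ and $v=\nabla f_0(x)$, then every $\mu\ge0$ is a multiplier at $x$ and every direction is
critical. Moreover, for some $c>0$,
\begin{equation}\label{dip}
\begin{split}
L(x+td)-L(x)\le{}&f_0(x+td)-f_0(x)-t\,v\cdot d\\
&-c\dist(x+td,K)^{1+\alpha}+O(t^2).
\end{split}
\end{equation}

\begin{theorem}[Failure below the exponent $1-1/s$]\label{sharp}
Let $s\ge2$ and $0<\alpha<1-1/s$. There are $f\in{\rm C}^{1,\alpha}$ and a single constraint
$g\in{\rm C}^\infty$ on $\R^s$ with the following properties. For every $v$, the problem ${\rm (P}_v)$
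has a global minimizer $x$ which is a KKT point with critical cone $\R^s$, and
\[
L''(x,d)=-\infty
\]
for every multiplier and every $d$ with no zero coordinate. For almost every $v$, the Guignard CQ holds
at this point.
\end{theorem}
\begin{proof}
For $i=1,\dots,s$, call a positive integer $N$ \emph{forbidden for} $i$ if
\[
j^3<N\le(j+1)^3+j\quad\text{for some } j\ge1 \text{ with } j\equiv i\pmod s.
\]
These integers have density $1/s$. Let $K_i\subset\R$ be the closed set of numbers
$e_0+\sum_{N\ge1}e_N2^{-N}$, where $e_0\in\Z$, $e_N\in\{0,1\}$, and $e_N=0$ for the forbidden $N$. Put
$K=K_1\times\dots\times K_s$.

Choosing the free digits independently and uniformly, for each $e_0$, defines a periodic measure with
support $K_i$. A dyadic interval of length $2^{-N}$ has measure at most $2^{-(1-1/s)N+o(N)}$. Fix
$\alpha<\alpha'<1-1/s$. A distribution function $\psi_i$ of this measure is then nondecreasing and
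locally $\alpha'$-H\"older. It is constant on the gaps of $K_i$, so $\psi_i(K_i)=\R$. The function
\[
f_0(x)=\sum_{i=1}^s\int_0^{x_i}\psi_i(\tau)\,d\tau
\]
is convex and of class C$^{1,\alpha'}$. For every $v$ there is $x\in K$ with $\nabla f_0(x)=v$. As
$f=f_0$ on $K$, this point is a global minimizer of ${\rm (P}_v)$.

Let $1/M\le|d_i|\le M$ for all $i$. For small $t>0$ choose $j$ with $2^{-(j+1)^3}\le2Mt\le2^{-j^3}$, and
choose $i\equiv j\pmod s$. Every difference of two points of $K_i$ is within $2^{-(j+1)^3-j}$ of
$2^{-j^3}\Z$. The distance of $td_i$ from this lattice is $t|d_i|\ge t/(2M)$. Consequently
\[
\dist(x+td,K)\ge\frac{t}{2M}-2^{1-j}Mt\ge\frac{t}{4M}
\]
for small $t$. By (\ref{dip}), $L(x+td)-L(x)\le O(t^{1+\alpha'})-c't^{1+\alpha}$ with $c'>0$. Thus
$L''(x,d)=-\infty$.

For all but countably many values of $v_i$, the coordinate $x_i$ is not an endpoint of a gap of $K_i$. If
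this is so for every $i$, then $T(K,x)$ contains all the coordinate axes, and the Guignard CQ holds.
\end{proof}

The next theorem shows that for $s\ge4$ the word ``almost'' cannot be removed from Theorem \ref{main}(a).
Put
\[
\alpha_s=1-\frac{s+3}{s^2+4s-3}.
\]
This number is larger than $1-1/s$ exactly when $s\ge4$.

\begin{theorem}[Exceptional directions above the exponent $1-1/s$]\label{except}
Let $s\ge4$ and $0<\alpha<\alpha_s$. There are $f\in{\rm C}^{1,\alpha}$, a single constraint
$g\in{\rm C}^\infty$ on $\R^s$, and a set of vectors $v$ of positive measure with the following property.
The problem ${\rm (P}_v)$ has a global minimizer $x$ which is a KKT point and satisfies the Abadie CQ, and
there is a critical direction $d$ such that $L''(x,d)=-\infty$ for every multiplier.
\end{theorem}

We first describe one step of the construction. Write $x=(x_0,x')$ with $x'=(x_1,\dots,x_{s-1})$. Let
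$\ell\ge4$ be even and let $q$ be a large integer. Put
\begin{gather*}
R=16\ell q^2,\qquad Q=R^{\ell+2},\qquad\kappa=(s+3)\ell/2,\\
b_i=(s-1)\kappa+1+(i-1)(\ell+2)\quad(1\le i\le s),\qquad b=b_s.
\end{gather*}
Following Behrend, choose by the pigeonhole principle a set $\Sigma\subset\{0,\dots,q-1\}^\ell$ of vectors
of equal Euclidean norm with $\#\Sigma\ge q^{\ell-2}/\ell$. Let $Z_0$ consist of the numbers
\begin{equation}\label{z0}
z_0=NR^{-(s-1)\kappa}+\sum_{i=1}^{s-1}R^{-b_i}\sum_{j=1}^\ell a^i_jR^{-j},
\qquad N=0,1,\dots,\quad a^i\in\Sigma.
\end{equation}
To such a number attach the slope $\theta(z_0)\in[1,2]^{s-1}$ with coordinates
\[
\theta_i(z_0)=1+\sum_{j=1}^\ell a^i_jR^{j-\ell-1}.
\]
For $1\le i\le s-1$, let $Z_i\subset[0,Q)$ consist of the numbers $\sum_{j=-\ell-1}^{b}e_jR^{-j}$ with
digits $e_j\in\{0,\dots,R-1\}$ such that
\[
e_j=0\quad\text{for }(i-1)\kappa\le j\le i\kappa+1\ \text{ and for }\ j=b_i+\ell+1,\ b_i+\ell+2.
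\]

\begin{lemma}\label{digits}
Let $C_0>0$, and let $q$ be large in terms of $s$, $\ell$ and $C_0$. Let $z\ne\hat z$ be points of
$(Z_0\cap[0,2s))\times Z_1\times\dots\times Z_{s-1}$. If $\Delta=(\Delta_0,\Delta')\in\R^s$ and
$\tilde\theta\in\R^{s-1}$ satisfy
\[
|\Delta-(\hat z-z)|\le C_0R^{-b-1},\qquad|\tilde\theta-\theta(z_0)|\le C_0/Q,
\]
then $|\Delta'-\Delta_0\tilde\theta|\ge R^{-b}/2$.
\end{lemma}
\begin{proof}
We consider three cases.

1) Let $z_0=\hat z_0$. Then $\Delta_0=O(R^{-b-1})$, while $|\hat z_i-z_i|\ge R^{-b}$ for some $i\ge1$. The
claim follows.

2) Let the integers $N$ in (\ref{z0}) differ. Then $R^{-(s-1)\kappa}/2\le|\Delta_0|\le3s$. Choose
$1\le i\le s-1$ with
\[
R^{-i\kappa}/2\le|\Delta_0|\le3sR^{-(i-1)\kappa}.
\]
The distance of $\tilde\theta_i\Delta_0$ from $R^{1-(i-1)\kappa}\Z$ is at least $R^{-i\kappa}/4$. By the
first group of zero digits, $\Delta_i$ is within $O(R^{-i\kappa-1})$ of this lattice. Hence
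$|\Delta_i-\tilde\theta_i\Delta_0|\ge R^{-i\kappa}/8\ge R^{-b}/2$.

3) Let the integers $N$ agree, and let $i$ be the first index for which the vectors $a=a^i$ and
$\hat a=\hat a^i$ differ. Then
\[
R^{b_i}\tilde\theta_i\Delta_0=\Big(1+\sum_{r=1}^\ell a_rR^{r-\ell-1}\Big)
\sum_{j=1}^\ell(\hat a_j-a_j)R^{-j}+O(R^{-\ell-2}).
\]
Expand the product. The terms coming from the summand $1$ and the terms with $r>j$ belong to $R^{-\ell}\Z$.
The terms with $r<j$ have total modulus at most $2\ell q^2R^{-\ell-2}=R^{-\ell-1}/8$. The terms with $r=j$
add up to $a\cdot(\hat a-a)R^{-\ell-1}$. Since $|a|=|\hat a|$, the integer
$a\cdot(\hat a-a)=-|\hat a-a|^2/2$ is nonzero, and its modulus is at most $R/16$. By the second group of zero
digits, $R^{b_i}\Delta_i$ is within $O(R^{-\ell-2})$ of $R^{-\ell}\Z$. Hence
$|\Delta_i-\tilde\theta_i\Delta_0|\ge R^{-b_i-\ell-1}/2\ge R^{-b}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{except}]
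1) \emph{The data of one step.} The set $Z_0$ and its slopes repeat with period $1$, and $[0,1)$ contains
\[
A_0=R^{(s-1)\kappa}(\#\Sigma)^{s-1}\le R^b
\]
points of $Z_0$. Put $A=A_0/Q$, which is an integer, and $A_1=\dots=A_{s-1}=A$. As $\#\Sigma\le R^{\ell/2}$,
for $i\ge1$ we have
\[
A\le R^{(s-1)\kappa+(s-3)\ell/2}\le R^{b+\ell-\kappa-2}\le\#Z_i.
\]
Let $\xi_0(0)<\xi_0(1)<\dots$ enumerate $Z_0$. For $i\ge1$, let $\xi_i(0)<\dots<\xi_i(A-1)$ be the first $A$
points of $Q^{-1}Z_i$. For an integer vector $N$ write $\xi(N)=(\xi_i(N_i))_i$. Put
\[
\Lambda=\diag(A_0,\dots,A_{s-1}),\qquad\eta=R^{-b-1}/A_0.
\]
Then $\eta\Lambda=R^{-b-1}\diag(1,Q^{-1},\dots,Q^{-1})$, and consecutive values of $\xi_i$ differ by at least
$R\eta A_i$. On $\Pi=[0,2s)\times[0,1)^{s-1}$ define the convex function
\[
W(v)=\sum_{i=0}^{s-1}\int_0^{v_i}\xi_i(\lfloor A_i\tau\rfloor)\,d\tau.
\]

Fix $\alpha'$ with $\max\{\alpha,1-1/s\}<\alpha'<\alpha_s$. We have
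\begin{equation}\label{ratio}
\liminf_{q\to\infty}\frac{\log A}{\log(R^{b+1}Q)}\ge
\frac{(s-1)\kappa+(s-1)(\ell-2)/2-\ell-2}{b+\ell+3}.
\end{equation}
As $\ell\to\infty$, the right-hand side tends to $(s^2+3s-6)/(s^2+4s-3)=\alpha_s$. Fix $\ell$ for which it
exceeds $\alpha'$.

2) \emph{The iteration.} At level $j=1,2,\dots$ use these data with $q=q_0+j$, where $q_0$ is large. Denote
them by $R_j$, $Q_j$, $\Lambda_j$, $\eta_j$, $W_j$, $\xi^{(j)}$ and $A^{(j)}$. For $\theta\in\R^{s-1}$ let
$U_\theta$ be the shear $U_\theta x=(x_0,x'+x_0\theta)$. Its transpose is $U_\theta^Ty=(y_0+\theta\cdot y',y')$.
Starting from $v^1=v\in[0,1)^s$, define
\[
N^j=\lfloor\Lambda_jv^j\rfloor,\qquad y^j=\Lambda_jv^j-N^j,\qquad v^{j+1}=U_{\theta^j}^Ty^j\in\Pi,
\]
where $\theta^j$ is the slope attached to $\xi^{(j)}_0(N^j_0)$.

Let $v$ be uniformly distributed. If $v^j$ is uniform modulo $\Z^s$, then $y^j$ is uniform in $[0,1)^s$ and
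independent of $\theta^j$. Then $v^{j+1}$ is again uniform modulo $\Z^s$. So every $y^j$ is uniform. Put
$\eps_j=R_j^{-2/3}$ and
\[
V=\{v\in[0,1)^s\mid y^j\in[\eps_j,1-\eps_j]^s\text{ for all } j\}.
\]
This set is compact, and each $N^j$ is locally constant on it. For large $q_0$ we have
$\vol V\ge1-2s\sum_j\eps_j>0$.

For $v\in V$ let $x^j$ and $w^j$ be the bounded solutions of the recursions
\[
x^j=\xi^{(j)}(N^j)+\eta_j\Lambda_jU_{\theta^j}x^{j+1},\qquad w^j=W_j(v^j)+\eta_jw^{j+1}.
\]
They are given by geometrically convergent series, depend continuously on $v$, and are bounded in terms of $s$
alone. Put
\[
x(v)=x^1,\qquad K=x(V),\qquad c_j=\sum_{r<j}\frac{\theta^r}{Q_1\cdots Q_r},\qquad d(v)=(1,c_\infty),
\]
where $c_\infty=\lim c_j$. We shall use the scales
\[
T_j=\prod_{r<j}R_r^{-b-1},\qquad\rho_j=T_j\prod_{r<j}Q_r^{-1},\qquad\omega_j=\prod_{r<j}\frac1{A^{(r)}}.
\]
They satisfy $T_j^2\le\prod_{r<j}\eta_r=\rho_j\omega_j$. Since $\log\rho_{j+1}/\log\rho_j\to1$, (\ref{ratio})
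and the choice of $\ell$ give
\begin{equation}\label{scales}
\omega_j\lesssim\rho_{j+1}^{\alpha'},\qquad\rho_j\omega_j\lesssim\rho_{j+1}^{1+\alpha'}.
\end{equation}

3) \emph{Comparing two points.} Let $v\ne\hat v$ belong to $V$; hats mark the quantities attached to $\hat v$.
Suppose that $N^r=\hat N^r$ for all $r<j$. The product of the matrices $\eta_r\Lambda_rU_{\theta^r}$,
$r=1,\dots,j-1$, is $P_j=U_{c_j}\diag(T_j,\rho_j,\dots,\rho_j)$. Hence
\[
\hat x-x=P_j(\hat x^j-x^j),\qquad\hat v-v=\rho_j\omega_j(P_j^T)^{-1}(\hat v^j-v^j),
\]
and so
\begin{equation}\label{close}
|\hat x-x|^2\lesssim\rho_j\omega_j,\qquad|\hat v-v|\lesssim\omega_j.
\end{equation}
As $\omega_j\to0$, there is a first level with $N^j\ne\hat N^j$. From now on $j$ is this level.

Put $B^r=\hat w^r-w^r-x^r\cdot(\hat v^r-v^r)$. For $r<j$ the function $W_r$ is affine between $v^r$ and
$\hat v^r$, with gradient $\xi^{(r)}(N^r)$. Therefore $B^r=\eta_rB^{r+1}$. At level $j$ put
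$l=\max\{1,\|\Lambda_j(\hat v^j-v^j)\|_\infty\}$. Then
\[
B^j=\big[W_j(\hat v^j)-W_j(v^j)-\xi^{(j)}(N^j)\cdot(\hat v^j-v^j)\big]+O(\eta_jl).
\]
The bracket is a sum of nonnegative integrals, one for each coordinate. There is a coordinate $i$ with
$N^j_i\ne\hat N^j_i$ and $\max\{1,A_i|\hat v^j_i-v^j_i|\}=l$, where $A_i$ is taken at level $j$. Consider the
part of the segment between $v^j_i$ and $\hat v^j_i$ on which $\lfloor A_i\tau\rfloor\ne N^j_i$. Its length is at
least $\max\{\eps_j,l-1\}/A_i\ge\eps_jl/(2A_i)$. So the bracket is at least $R_j\eps_j\eta_jl/2$. Since
$R_j\eps_j$ is large, $B^j\ge0$. Also $B^j$ is bounded, and we conclude that
\begin{equation}\label{breg}
0\le B^1\lesssim\rho_j\omega_j.
\end{equation}

Next, let $\Delta=\diag(1,Q_j,\dots,Q_j)(\hat x^j-x^j)$ and
\[
\tilde\theta=Q_1\cdots Q_j(c_\infty-c_j)=\theta^j+O(1/Q_j).
\]
Lemma \ref{digits} applies at level $j$, with $C_0$ depending only on $s$. It gives
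\[
|(\hat x-x)'-(\hat x-x)_0\,c_\infty|=\frac{\rho_j}{Q_j}\,|\Delta'-\Delta_0\tilde\theta|\ge\rho_{j+1}.
\]
Consequently
\begin{equation}\label{far}
\rho_{j+1}\lesssim\dist(\hat x,\,x+\R\,d(v)).
\end{equation}
In particular, the map $v\mapsto x(v)$ is injective.

4) \emph{The problem.} Define $F(x(v))=v\cdot x(v)-w^1$ on $K$. The number $F(\hat x)-F(x)-v\cdot(\hat x-x)$
equals $B^1$ with the roles of $v$ and $\hat v$ interchanged. Thus (\ref{scales})--(\ref{far}) show that, for
every real $t$ and $r=|x+td(v)-\hat x|$,
\begin{equation}\label{jets}
\begin{gathered}
0\le F(\hat x)-F(x)-v\cdot(\hat x-x)\lesssim r^{1+\alpha'},\\
|\hat v-v|\lesssim r^{\alpha'},\qquad|\hat x-x|^2\lesssim r^{1+\alpha'}.
\end{gathered}
\end{equation}
These estimates hold trivially also for $\hat v=v$. For $t=0$ the first two are the hypotheses of Whitney's
extension theorem in the class C$^{1,\alpha'}$ \cite[Chapter VI, Theorem 4]{st70}. It provides
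$f_0\in{\rm C}^{1,\alpha'}$ on $\R^s$ with $f_0=F$ on $K$ and $\nabla f_0(x(v))=v$. Define $f$ and $g$ as at the
beginning of the section. By the first inequality of (\ref{jets}), $x=x(v)$ is a global minimizer of ${\rm (P}_v)$
for every $v\in V$.

Let $d=d(v)$ and let $t>0$ be small. Take $\hat x\in K$ nearest to $x+td$, so that $r=\dist(x+td,K)\lesssim t$.
Expand $f_0$ at $\hat x$ and use (\ref{jets}). We get
\[
f_0(x+td)-f_0(x)-t\,v\cdot d\lesssim r^{1+\alpha'},\qquad
t^2\lesssim|\hat x-x|^2+r^2\lesssim r^{1+\alpha'}.
\]
Now (\ref{dip}) gives $t^{-2}[L(x+td)-L(x)]\le-c'r^{\alpha-\alpha'}$ for small $t$, with $c'>0$. Therefore
$L''(x,d)=-\infty$.

It remains to check the Abadie CQ. If $T(K,x)\ne\R^s$, then some truncated open circular cone with rational
parameters, placed with its vertex at $x$, misses $K$. The points of $K$ that share such a cone and lie in a
sufficiently small ball belong to one Lipschitz hypersurface. So all points with $T(K,x)\ne\R^s$ form a set of
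Hausdorff dimension at most $s-1$. Its image under $\nabla f_0$ has dimension at most $(s-1)/\alpha'<s$. Removing
this null set from $V$ completes the proof.
\end{proof}

\begin{remark}
Let $\alpha^*(s)$ be the infimum of the exponents $\alpha$ for which the conclusion of Theorem \ref{main} holds in
every critical direction, for all {\rm C}$^{1,\alpha}$ problems in $\R^s$. We have proved
\[
\alpha^*(2)=\frac12,\qquad\frac23\le\alpha^*(3)\le\frac57,\qquad
1-\frac1s<\alpha_s\le\alpha^*(s)\le1-\frac2{3s-2}\quad(s\ge4).
\]
The exact value for $s\ge3$ is not determined here, and neither is the endpoint $\alpha=1/2$ in the plane. In both
counterexamples the second-order derivative equals $-\infty$. They do not decide whether the exponents can be
lowered when only directions with finite derivatives are considered.
\end{remark}

\begin{thebibliography}{99}

\bibitem{abhs17} R. Andreani, R. Behling, G. Haeser, P.J.S. Silva, On second-order optimality conditions in
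nonlinear optimization, Optim. Methods Softw. 32 (2017) 22--38.

\bibitem{aes10} R. Andreani, C.E. Echag\"ue, M.L. Schuverdt, Constant-rank condition and second-order constraint
qualification, J. Optim. Theory Appl. 146 (2010) 255--266.

\bibitem{ani00} M. Anitescu, Degenerate nonlinear programming with a quadratic growth condition, SIAM J. Optim. 10
(2000) 1116--1135.

\bibitem{beh46} F.A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc.
Nat. Acad. Sci. USA 32 (1946) 331--332.

\bibitem{bt80} A. Ben-Tal, Second-order and related extremality conditions in nonlinear programming, J. Optim.
Theory Appl. 31 (1980) 143--165.

\bibitem{cpz25} A. Cohen, C. Pohoata, D. Zakharov, Lower bounds for incidences, Invent. Math. 240 (2025).

\bibitem{dr26} Directional rank conditions and multiplier-independent second-order optimality in nonlinear
programming, preprint, arXiv:2612.11373 (2026).

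\bibitem{dil16} D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, Generic minimizing behavior in semialgebraic
optimization, SIAM J. Optim. 26 (2016) 513--534.

\bibitem{fl18} M. Feng, S. Li, On second-order optimality conditions for continuously Fr\'echet differentiable
vector optimization problems, Optimization 67 (2018) 2117--2137.

\bibitem{gi08} I. Ginchev, V.I. Ivanov, Second-order optimality conditions for problems with C$^1$ data, J. Math.
Anal. Appl. 340 (2008) 646--657.

\bibitem{gui69} M. Guignard, Generalized Kuhn--Tucker conditions for mathematical programming problems in a Banach
space, SIAM J. Control 7 (1969) 232--241.

\bibitem{hpvz26} Z. Hunter, C. Pohoata, J. Verstraete, S. Zhang, Large point-line matchings and small Nikodym sets,
preprint (2026).

\bibitem{iv14} V.I. Ivanov, Second-order Karush--Kuhn--Tucker optimality conditions for vector problems with
continuously differentiable data and second-order constraint qualifications, arXiv:1408.2614 (2014).

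\bibitem{mat95} P. Mattila, Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, 1995.

\bibitem{min62} G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341--346.

\bibitem{ps84} A. Pascoletti, P. Serafini, Scalarizing vector optimization problems, J. Optim. Theory Appl. 42
(1984) 499--524.

\bibitem{poh26} C. Pohoata, The sharp exponent for the minimal distance problem, preprint (2026).

\bibitem{rw98} R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, 1998.

\bibitem{sr79} J.E. Spingarn, R.T. Rockafellar, The generic nature of optimality conditions in nonlinear
programming, Math. Oper. Res. 4 (1979) 425--430.

\bibitem{st70} E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University
Press, 1970.

\bibitem{kaw88} H. Kawasaki, Second-order necessary conditions of the Kuhn--Tucker type under new constraint
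qualifications, J. Optim. Theory Appl. 57 (1988) 253--264.

\bibitem{xtyw20} Y.-B. Xiao, N.V. Tuyen, J.-C. Yao, C.-F. Wen, Locally Lipschitz vector optimization problems:
second-order constraint qualifications, regularity condition and KKT necessary optimality conditions, Positivity 24
(2020) 313--337.

\end{thebibliography}

\end{document}
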